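\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\gi}{\texttt{GoodIncentives}}
\newcommand{\fail}{\texttt{Fail}}

\title{Incentive Design Orients Causal Edges at Zero Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision rule can lead people to improve a quality of interest, or merely to
look as if they had. Miller, Milli, and Hardt showed that designing a rule of the
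first kind is at least as hard as orienting the edges of a causal graph. Their
reduction duplicates a variable of the causal model and confines the agents with
a penalty scaled to the support of the data. We give a shorter proof that needs
neither device. We pad the data with a column of zeros, in which each action
leaves a record, and we make every action free. Correctness then follows from
acyclicity and a one-line identity. The proof uses the same number of oracle
calls, covers approximate best responses with arbitrary tie-breaking, and
dispenses with the hypothesis of bounded support.
\end{abstract}

\section{Introduction}
\label{sec:intro}

People who know how they will be scored change their behavior to score well. Some
changes only mislead the classifier \citep{hardt2016}, while others raise the
quality that it was meant to measure \citep{kleinberg2019}. A decision-maker who
wants changes of the second kind has to know something about cause and effect.

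\citet{miller2020} turned this intuition into a theorem. Suppose an oracle finds
a classifier that improves the average label whenever one exists. If every
variable can be improved by acting on any one of its parents, then one oracle
call per edge orients the skeleton of the causal graph. In this note, we give a
simpler proof of their theorem.

\subsection{Recording the Action}

To orient an edge $V - W$, the natural test is to take $W$ as the label, let
agents move $V$, and ask whether improvement is possible. The difficulty is that
the right destination for an agent may depend on where she started, and the
classifier sees only where she ends up.

We have the action leave a trace. Append a feature that is zero for everyone, and
let the action that adds $t$ to $V$ also add $t$ to this feature. Agents with
different features now move along disjoint parallel lines. A classifier can
therefore reward one point on each line, and so send every agent wherever it
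likes.

\subsection{What the Proof No Longer Needs}

The original proof establishes this control in three steps.
\begin{enumerate}
\item It wires a copy of $V$ into the graph as a child of $V$, and observes that
the hypothesis on the model survives conditioning on the copy.
\item It computes a bound on the support, builds a penalty from that bound, and
compares utilities to exclude the unwanted actions.
\item It defines a target through the copy, and checks that the target stays in
place while the agent adapts.
\end{enumerate}
In our proof, the extra feature is a constant with no edges, so it does not
interact with the causal model. The cost is identically zero, so there is nothing
to bound or compare. What remains of the three steps is the single
identity~\eqref{eq:forcing}. The action set and cost depend on neither the data
nor the accuracy of the agents' responses.

\subsection{Related Work}

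The closest work is \citet{miller2020}, whose Theorem~4.1 we reprove. The
framework, the plan of one query per edge, the use of acyclicity, and the use of
an indicator classifier are theirs. So is the insight that the classifier should
be able to recover an agent's starting point: our record conveys the same
information as their copy, in different coordinates. They also restrict the
action set to a line in their Proposition~5.1, which concerns a different oracle.
Our contribution is to tilt that line into a causally inert coordinate, so that
one choice both confines the agents and reveals their actions.

Rewarding a single observable action and nothing else is the classical
\emph{forcing contract} of principal-agent theory; see \citet{holmstrom1979}.
Actions that move several features at once are standard in
\citet{kleinberg2019} and \citet{shavit2020}.

Later work has mostly built on the theorem or changed its setting.
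\citet{shavit2020} and \citet{yan2023} acquire causal knowledge by deploying a
sequence of rules and observing the responses, and \citet{gois2026} study the
robustness of classifiers that use causal features. \citet{podimata2025} surveys
the area. We know of no proof of the theorem other than the original.

\section{Causal background}
\label{sec:background}

We work with Markovian structural causal models \citep{pearl2009}. Such a model
has real variables $X = (X_1,\dots,X_n)$, independent noise terms
$U = (U_1,\dots,U_n)$, and equations $X_k := g_k(\mathbf{PA}_k, U_k)$. Its graph
$G = (X,E)$ has an edge into $X_k$ from each member of $\mathbf{PA}_k$ and is
acyclic. Forgetting the directions gives the \emph{skeleton}. Throughout,
functions are measurable and the variables have finite means, as they do whenever
the support is bounded.

Evaluating the equations in topological order at noise $u$ gives the values
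$X(u)$. We write $W_{V:=v}(u)$ for the value of $W$ when the equation of $V$ is
replaced by the constant $v$. Two facts are immediate from the order of
evaluation. Setting $V$ to the value $V(u)$ that it already has changes nothing.
Setting a variable other than $W$ that is not an ancestor of $W$ leaves $W$
unchanged.

\section{A Model of Strategic Response}
\label{sec:framework}

This section recalls the framework of \citet{miller2020}. One variable $Y$ of a
causal model is the label, and the other $d$ variables are the features.

\subsection{The Agent Model}

An agent with features $x \in \R^d$ picks an action $a$ from a set
$\A \subseteq \R^d$, pays a cost $c(a;x) \ge 0$, and presents $x+a$ to a
classifier $f \colon \R^d \to \R$. Her \emph{utility} is $f(x+a) - c(a;x)$.

\begin{definition}[Approximate best response]
Let $\eps \in (0,1]$. An action is an \emph{$\eps$-best response} if its utility
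is at least $\eps$ times the supremum of the agent's utility over $\A$.
\end{definition}

Each agent plays an $\eps$-best response, chosen as a function of her features.
We assume nothing about how she chooses among several.

The classifiers may be restricted to take values in the range of the label. Like
the original proof, ours needs only the values $0$ and $1$. For a label with at
least two values this is a choice of units, since an increasing affine change of
the label preserves the sign of the improvement defined below.

\subsection{Evaluating Incentives}

An action is an intervention on the features that it changes. Suppose an agent
with noise $u$ and features $x$ responds to $f$ with action $a$. For every $k$
with $a_k \ne 0$, replace the equation of feature $k$ by the constant $x_k+a_k$.
Keep the other equations, and let $Y^f(u)$ be the resulting label at noise $u$.

\begin{definition}[Improvement]
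The \emph{improvement} of $f$ is $I(f) = \ex[Y^f(U)] - \ex[Y]$.
\end{definition}

\citet{miller2020} write the first expectation by conditioning on the agent's
features and then averaging over them. The tower property shows that the two
forms agree, both here and in Assumption~\ref{assump:control} below.

\section{Zero-Cost Incentive Design Already Requires Causal Modeling}
\label{sec:reduction}

We now state the design problem and reduce edge orientation to it.

\subsection{The Good Incentives Problem}

\begin{definition}[Good incentives problem]
An instance consists of the joint distribution of features and label generated by
a causal model, together with an action set $\A$ and a cost $c$ on it. The task
is to return a classifier $f$ with $I(f)>0$ for $\eps$-best-responding agents, or
to return \fail{} when there is none.
\end{definition}

Let \gi{} be an oracle for this problem. Its answers refer to the model that
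generates the instance. As in the original reduction, we know the distribution of
$X$, we choose the label, action set, and cost of each query, and we adjoin one
auxiliary feature.

\subsection{A Reduction That Records the Action}

The only hypothesis is Assumption~4.1 of \citet{miller2020}. It says that the
mean of a variable can be raised by resetting any one of its parents, in a way
that may depend on all the other variables $X_{-W} = X \setminus \{W\}$.

\begin{assumption}
\label{assump:control}
For every edge $V \to W$ of $G$, there is a function $h \colon \R^{n-1} \to \R$
such that
\[
  \ex\left[ W_{V := h(X_{-W}(U))}(U) \right] > \ex[W].
\]
\end{assumption}

The following is their Theorem~4.1, with the bounded support hypothesis removed.

\begin{theorem}
\label{thm:main}
Let $G=(X,E)$ be the graph of a structural causal model satisfying
Assumption~\ref{assump:control}, and let $\eps \in (0,1]$. From the skeleton of
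$G$, the direction of every edge can be determined with $|E|$ calls to \gi.
\end{theorem}

\begin{proof}
Fix an edge $V - W$, and let $Z$ list the remaining variables. Adjoin the
constant $R := 0$, and call \gi{} with
\[
  \text{label } W, \qquad
  \text{features } (V,Z,R), \qquad
  \A = \{(t,0,t) : t \in \R\}, \qquad
  c \equiv 0.
\]
No equation reads $R$, so action $t$ affects the label only by shifting $V$ by
$t$. We show that the answer is \fail{} exactly when $W \to V$.

If $W \to V$, then $V$ is not an ancestor of $W$, because $G$ is acyclic. No
action changes the label, so no classifier has $I(f)>0$, and the answer is \fail.

If $V \to W$, take $h$ from Assumption~\ref{assump:control} and put
$f(v,z,r) = \ind{v = h(v-r,z)}$. An agent with features $(v,z,0)$ who takes
action $t$ has utility
\begin{equation}
\label{eq:forcing}
  f(v+t,z,t) = \ind{v+t = h(v,z)}.
\end{equation}
This is $1$ for exactly one $t$ and $0$ for all others. Since $\eps>0$, she takes
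that action, which sets $V$ to $h(v,z)$. Assumption~\ref{assump:control} then
says precisely that $I(f)>0$, so the answer is not \fail.
\end{proof}

The function $h$ serves only to show that a good classifier exists, and the
reduction never computes it. The theorem also does not hinge on our freedom to
choose the action set.

\begin{remark}
\label{rem:full}
Suppose the oracle insists on $\A = \R^n$, the action set of the original proof.
Let classifiers take values in $[-B,B]$ with $B \ge 1$, which is the use that
proof makes of bounded support. Keep the line $\{(t,0,t)\}$ free and charge $3B$
for every other action. Doing nothing has utility at least $-B$, while leaving
the line has utility at most $-2B$. The supremum of the utility is thus
unchanged, and $\eps$ times it is at least $-B$. Hence every classifier has the
same $\eps$-best responses as before, and the proof applies as written.
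\end{remark}

It is tempting to simplify further by deleting $R$. The resulting test is wrong,
as we can see by adding a child to Example~4.1 of \citet{miller2020}.

\begin{example}
\label{ex:record}
Let $V$ and $U_W$ be independent uniform signs, and let $W := V U_W$ and
$Z := W$. Assumption~\ref{assump:control} holds: setting $V$ to $h(v,z)=vz$ makes
$W=1$, and setting $W$ to $1$ makes $Z=1$, whereas both means are $0$.

Now query the edge $V \to W$ with features $(V,Z)$, actions $(t,0)$, and zero
cost. Whatever the classifier, agents with the same $z$ have the same set of
$\eps$-best destinations. They may therefore all choose the same one, say $m(z)$.
The new label is $m(Z)\,U_W$, which has mean $0$ because $Z$ is independent of
$U_W$. For such agents the oracle returns \fail, and the edge is oriented
backwards.
\end{example}

\section{Discussion}
\label{sec:discussion}

In the instances above, effort is free and every action is visible to the
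classifier. The identity~\eqref{eq:forcing} holds for every function $h$, so the
decision-maker can obtain any behavior she asks for. The two usual obstacles to
incentive design, costly effort and hidden action, are absent. She still has to
know whether any behavior is worth asking for, and under
Assumption~\ref{assump:control} that question is the direction of an edge.

\end{document}
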